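# A SHORT PROOF OF THE SAMPLE BOUND FOR FINDING GOOD SEARCH STRATEGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $n$ of the success probabilities in a satisficing search problem are estimated by sampling, and that a strategy is chosen as if the estimates were exact. Orponen and Greiner showed that $2(nC/\epsilon)^2\ln(2n/\delta)$ trials per experiment make this strategy $\epsilon$-optimal with confidence $1-\delta$, where $C$ bounds the cost of a search. We derive their theorem from the inequality of arithmetic and geometric means. The proof quotes no tail bound and does not analyze how costs respond to estimation errors. It shows in fact that

$$2n\Big(\frac{C}{\epsilon}\Big)^2\ln\frac{2n}{\delta}$$

trials are enough, which is fewer by a factor of $n$.

## INTRODUCTION

An inspector must decide in which order to apply some costly tests to a product. Not knowing how often each test is passed, she tries each one $N$ times and adopts the plan that is cheapest for the observed frequencies. How large must $N$ be for this plan to be nearly the cheapest in reality?

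Orponen and Greiner answered this in [10] for a general model of *satisficing search*. (A journal version, whose proofs we have not been able to consult, is [4].) Their proof is a perturbation argument. The Chernoff–Hoeffding bound [2, 7] shows that every estimate is accurate. A computation of partial derivatives then shows that accurate estimates change neither the cost of a fixed strategy nor the optimal cost by much.

The computation can be shortened with tools that are now routine, such as a simulation lemma in the manner of Kearns and Singh [8], or the subadditivity of total variation distance over products (see, e.g., the preliminaries of [1]). This gives the simplest earlier route to the theorem that we know, but its plan and its quadratic dependence on $n$ are unchanged. Guo, Huang, Tang and Zhang [5] obtained a bound linear in $n$, with an unspecified constant and no factor $\ln n$, from Hellinger distance and a Bernstein inequality for random vectors. Related improvements for online learning are due to Zhuo and Nagarajan [11] and to Harada, Kawase and Sumita [6].

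The proof below omits the perturbation step, and the errors of the estimates never appear in it. We show directly that a sample leading to a bad strategy is much less likely under the true probabilities than under its own frequencies. Such samples are rare. The argument for $n$ experiments is essentially the argument for one, since both likelihood ratios and geometric means multiply.

The ideas used have classical sources. Lemma 1 is Chernoff's bound [2] in its likelihood form, with the usual proof by change of measure. Lemma 2 could be deduced from Pinsker's inequality and the additivity of relative entropy [3]. We prove it directly, which is easy because the optimality of the chosen strategy leaves only a symmetric special case. Step (3) of that proof is Gibbs' variational inequality in multiplicative form, applied to the payoff of a proportional bet as in Kelly [9]. Our contribution is the reduction of the theorem to these two short steps.

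## BASIC NOTIONS: STRATEGIES AND THEIR COSTS

We use the model of [10]. A *search structure* $I$ has a finite set $E$ of experiments, which succeed or fail independently, and a result function specifying which outcomes settle the search. It also assigns a nonnegative cost to every sequence of distinct experiments. Extending a sequence never lowers its cost, so all costs lie in $[0,C]$, where $C$ is the largest cost of a permutation of $E$.

A *strategy* is a binary decision tree that performs experiments, none of them twice on a path, and stops only when the search is settled. Its *cost* is the expected cost of the sequence it performs.

Let $e_1,\ldots,e_n$, $n\ge1$, be the experiments whose success probabilities are unknown. The other probabilities stay fixed. For $r\in[0,1]^n$, write $I(r)$ for the structure in which $e_i$ succeeds with probability $r_i$, and $c(s;r)$ for the cost of a strategy $s$ in it. Some class of strategies for $I$ is given, and $s^*(I(r))$ denotes a member of the class that minimizes $c(s;r)$.

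We need only one fact about the model. Draw the outcomes $x\in\{0,1\}^n$ of $e_1,\ldots,e_n$ before the search begins. As the experiments are independent and none is repeated, the expected cost of $s$ given $x$ is $c(s;x)$. Hence

$$c(s;r)=\sum_{x\in\{0,1\}^n} w_r(x)\,c(s;x),\qquad 0\le c(s;x)\le C, \tag{1}$$

where $w_r(x)=\prod_i r_i^{x_i}(1-r_i)^{1-x_i}$ is the probability of $x$. Here and below, a factor with exponent $0$ is omitted.

By *AM–GM* we mean the inequality $\prod_j a_j^{\lambda_j}\le\sum_j\lambda_ja_j$, for $a_j\ge0$ and nonnegative weights $\lambda_j$ with sum $1$.

## THE PROBABILITY OF CHOOSING A BAD STRATEGY

**Theorem 1** *Let $p=\langle p_1,\ldots,p_n\rangle$ be the true values of the unknown probabilities of $I$, and let $\epsilon,\delta>0$. For each $i$, let $\hat p_i$ be the fraction of successes in*

$$N\ \ge\ 2n\Big(\frac{C}{\epsilon}\Big)^2\ln\frac{2n}{\delta}$$

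*independent trials of $e_i$. Then*

$$\Pr\big[\,c(s^*(I(\hat p));p)\le c(s^*(I(p));p)+\epsilon\,\big]\ \ge\ 1-\delta .$$

(Theorem 1 of [10] is this statement with $2n^2$ in place of the leading factor $2n$, and so follows from it.)

**Proof.** Write $s=s^*(I(p))$ and $\hat s=s^*(I(\hat p))$, and call the sample *bad* if $c(\hat s;p)>c(s;p)+\epsilon$. We may assume that $\epsilon<C$, since otherwise no sample is bad. Put $\gamma=\epsilon/C$ and

$$L_i=\Big(\frac{p_i}{\hat p_i}\Big)^{\hat p_i}\Big(\frac{1-p_i}{1-\hat p_i}\Big)^{1-\hat p_i}.$$

Thus $L_i^N$ is the probability of the observed trials of $e_i$ under $p_i$, divided by their probability under $\hat p_i$. Two facts about these ratios suffice.

**Lemma 1** *For each $i$ and each $\theta>0$, $\ \Pr[L_i^N\le\theta]\le2\theta$.*

**Lemma 2** *If the sample is bad, then $L_1\cdots L_n\le\sqrt{1-\gamma^2}$.*

Indeed, $\sqrt{1-\gamma^2}\le e^{-\gamma^2/2}$, so by Lemma 2 a bad sample has some $i$ with

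$$L_i^N\ \le\ e^{-N\gamma^2/(2n)}\ \le\ \frac{\delta}{2n}.$$

By Lemma 1, each of these $n$ events has probability at most $\delta/n$. The sample is therefore bad with probability at most $\delta$.

**Proof of Lemma 1.** If $p_i\in\{0,1\}$, then $L_i=1$ with probability one and the claim is trivial. Otherwise, consider the possible values of $\hat p_i$ that are at least $p_i$ and give $L_i^N\le\theta$. If there are any, let $q$ be the smallest. A sequence of $N$ trials with $k\ge Nq$ successes is

$$\Big(\frac{p_i}{q}\Big)^{k}\Big(\frac{1-p_i}{1-q}\Big)^{N-k}$$

times as probable under $p_i$ as under $q$. This ratio is at most $\theta$ at $k=Nq$, and it does not increase with $k$. Summing over these sequences gives $\Pr[\hat p_i\ge q]\le\theta$. By symmetry, the values below $p_i$ contribute at most another $\theta$.

**Proof of Lemma 2.** Let $P=w_p$, $Q=w_{\hat p}$, and $g(x)=(c(\hat s;x)-c(s;x))/C$. Since the sample is bad and $\hat s$ is optimal for $\hat p$, (1) gives

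$$|g|\le1,\qquad \sum_xP(x)g(x)>\gamma,\qquad \sum_xQ(x)g(x)\le0. \tag{2}$$

Let $G[h]=\prod_xh(x)^{Q(x)}$ denote the geometric mean of a function $h\ge0$ under $Q$. The ratio $P/Q$ is a product of $n$ factors, of which the $i$th equals $p_i/\hat p_i$ with $Q$-probability $\hat p_i$, and $(1-p_i)/(1-\hat p_i)$ otherwise. So $G[P/Q]=L_1\cdots L_n$, and by AM–GM and (2),

$$L_1\cdots L_n\cdot G[1-\gamma g]\ =\ G\Big[\frac PQ\,(1-\gamma g)\Big]\ \le\ \sum_xP(x)\big(1-\gamma g(x)\big)\ \le\ 1-\gamma^2. \tag{3}$$

By AM–GM again, at every point $x$,

$$1-\gamma g\ =\ \frac{1+g}{2}(1-\gamma)+\frac{1-g}{2}(1+\gamma)\ \ge\ \sqrt{1-\gamma^2}\,\Big(\frac{1-\gamma}{1+\gamma}\Big)^{g/2}.$$

Applying $G$ to the right side replaces $g$ by $\sum_xQ(x)g(x)$, which is at most $0$. Hence $G[1-\gamma g]\ge\sqrt{1-\gamma^2}$. With (3), this proves Lemma 2 and completes the proof of the theorem. □

## CONCLUSION

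The bound of Orponen and Greiner, improved by a factor of $n$, follows from one change of measure and two uses of AM–GM.

To see what has been saved, it helps to put the perturbation argument in its shortest form. The function $f(r)=c(\hat s;r)-c(s;r)$ is affine in each variable, has values in $[-C,C]$, and satisfies $f(\hat p)\le0$. Moving from $\hat p$ to $p$ one coordinate at a time gives $f(p)\le2C\sum_i|p_i-\hat p_i|$. The bound $\Pr[|p_i-\hat p_i|>\lambda]\le2e^{-2N\lambda^2}$, with $\lambda=\epsilon/(2nC)$, then yields the original theorem.

That version is brief because the tail bound is quoted. Written out in the standard way, the tail bound consists of Lemma 1 and the estimate $L_i\le e^{-2(p_i-\hat p_i)^2}$, which is Pinsker's inequality for one experiment and is usually proved by calculus. So beyond Lemma 1, the perturbation argument needs both this estimate and the passage through the coordinates, and combining them loses a factor of $n$. Lemma 2 replaces both steps.
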